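# A Counting Proof of the Regret Bound for Multi-Objective Bandits with Hidden Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference-aware multi-objective bandit, each user scores a reward vector through a hidden preference vector. Cao, Shi, and Shroff (2025) introduced the algorithm PRUCB-HP for this problem and gave an $\tilde O(\sqrt T)$ regret bound. Their analysis compares a random Gram matrix with its expectation after a burn-in period, and then runs a determinant recursion. We prove their theorem by counting pulls, with the same algorithm, parameters and confidence level. The main observation is that the average of $m$ rewards already in the Gram matrix has inverse-Gram norm at most $1/\sqrt m$. The proof needs neither matrix concentration nor the elliptical potential lemma. It also removes the burn-in term and the lower bound on reward variances.

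## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), a pull returns one reward for each of $D$ objectives (Drugan and Nowé 2013). Different users may rank the same arms differently: one traveler wants the cheapest flight, and another wants the shortest. Cao, Shi, and Shroff (2025), henceforth CSS, capture this by giving each user a random preference vector. When preferences are hidden, the learner sees only the reward vector and its inner product with the preference.

The main theorem of CSS, their Theorem 1, bounds the regret of PRUCB-HP in this setting. Most of its proof controls one exploration bonus, which is evaluated at an *estimated* reward but measured with a Gram matrix of *realized* rewards. CSS prove concentration for the entries of this matrix, use eigenvalue inequalities to compare it with its expectation, and bound the growth of the determinant of that expectation. Work on related models also relies on potential arguments (Kirschner and Krause 2019; Wang et al. 2023; see Appendix A). This leaves a question: *can PRUCB-HP be analyzed like ordinary UCB, by counting the pulls of each arm?*

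We show that it can.

- **A short proof.** A three-line deterministic inequality (Lemma 2) replaces both the matrix comparison and the determinant recursion. The regret bound then follows by summing $1/\sqrt m$. We use no lemma of CSS.
- **A stronger statement.** The bound has explicit constants, no burn-in term and no variance assumption. It holds with the original probability for any number of users.

## 2 Problem Formulation

There are $N$ users, $K$ arms and $D$ objectives. In round $t\in[T]$, user $n$ has a nonempty arm set $\mathcal A_t^n\subseteq[K]$, which may depend on the past. The learner picks $a_t^n\in\mathcal A_t^n$. It then observes a reward vector $r_t^n$ and the score $g_t^n=(c_t^n)^\top r_t^n$, but not the preference $c_t^n$.

**Assumption 1 (Bounded rewards).** A pull of arm $i$ returns a sample from a fixed distribution on $[0,1]^D$ with mean $\mu_i$.

**Assumption 2 (Bounded preferences).** The vector $c_t^n$ is nonnegative, has mean $\bar c^n$, and satisfies $\|c_t^n\|_1\le1$. Its coordinates are independent and $R$-sub-Gaussian:
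$$\mathbb E\exp\big(z(c_t^n(d)-\bar c^n(d))\big)\le \exp(z^2R^2/2)\qquad(z\in\mathbb R).$$

**Assumption 3 (Independence).** Every pull uses a fresh reward sample and a fresh preference, independent of each other and of all earlier draws.

Thus two users who pull the same arm contribute two independent samples, as in the concentration bounds of CSS. They also require independent reward coordinates with variances at least $\sigma_{r\downarrow}^2>0$, which we do not need. By Hoeffding's lemma, $R=1/2$ is always valid, so we take $0<R\le1/2$.

**Regret.** Let $a_t^{n*}$ maximize $(\bar c^n)^\top\mu_i$ over $\mathcal A_t^n$. Define
$$\Delta_t^n=(\bar c^n)^\top(\mu_{a_t^{n*}}-\mu_{a_t^n})\in[0,1],\qquad R(T)=\sum_{n=1}^N\sum_{t=1}^T\Delta_t^n .$$

## 3 General Case with Hidden Preference

We first recall PRUCB-HP. Write $\|x\|_A=\sqrt{x^\top Ax}$, and let $\mathbf 1$ be the all-ones vector. Let $N_{i,t}$ count the pulls of arm $i$ by all users before round $t$. Let $\hat r_{i,t}$ be their average reward, or $0$ if there are none. Put
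$$s_{i,t}=\max\{1,N_{i,t}\},\qquad \rho_{i,t}=\sqrt{\log(t/\alpha)/s_{i,t}},\qquad u_{i,t}=\hat r_{i,t}+\rho_{i,t}\mathbf 1 .$$
Preferences are estimated by ridge regression with weights $w_t^n=\omega/\|r_t^n\|_2^2$, where a zero reward vector receives weight $0$:
$$V_t^n=\lambda I+\sum_{\ell\le t}w_\ell^n r_\ell^n(r_\ell^n)^\top,\qquad \hat c_{t+1}^n=(V_t^n)^{-1}\sum_{\ell\le t}w_\ell^ng_\ell^nr_\ell^n .$$
Initially $V_0^n=\lambda I$ and $\hat c_1^n=\mathbf 1/D$. The arm $a_t^n$ maximizes, over $\mathcal A_t^n$, the index
$$U_{i,t}^n=(\hat c_t^n)^\top\hat r_{i,t}+\rho_{i,t}\|\hat c_t^n\|_1+\beta\|u_{i,t}\|_{(V_{t-1}^n)^{-1}}. \tag{1}$$

**Parameters.** Fix $\lambda>0$, $\omega\ge D$, $0<\vartheta\le1/2$ and $\kappa\ge2R$. Set
$$
\begin{gathered}
\alpha=\sqrt{\frac{12\vartheta}{KD(D+3)\pi^2}},\qquad G=1+\frac{\omega T}{\lambda},\\
L=\log\frac T\alpha,\qquad \Lambda=\log\frac G\alpha,\qquad \beta=\kappa\sqrt{\omega D\Lambda}+\sqrt\lambda .
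\end{gathered}\tag{2}
$$
CSS take $\kappa=1$, which is always allowed. With one arm there is no regret, so assume $K\ge2$. Then $\alpha^2<\vartheta/6$, which gives $\alpha<1/e$ and $L,\Lambda\ge1$.

**The bound to be proved.** Put $H=\log(G/\vartheta)$. Theorem 1 of CSS states that for $\kappa=1$, with probability greater than $1-2\vartheta$,
$$R(T)=O\Big(DRN\sqrt{\omega T}\,H+\frac{DRN}{\sqrt\lambda}\sqrt{\omega DKT}\,H+N\sqrt{KT\log(T/\vartheta)}+MN\Big). \tag{3}$$
Here $M$ is the burn-in time after which $t\sigma_{r\downarrow}^2+\lambda\ge2D\omega\sqrt{Kt\log(t/\alpha)}$ always holds.

CSS reach (3) by substituting $\beta=O(R\sqrt{\omega DH})$ into an explicit inequality. Their $\beta$ contains $\sqrt\lambda$ and does not involve $R$, so the implied constant depends on $\lambda$ and $R$. We use the same convention. Proposition 1 also recovers their explicit inequality up to an absolute constant.

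### 3.1 Challenges

**Estimated versus realized rewards.** The last term of (1) is evaluated at $u_{i,t}$, while the Gram matrix is updated with $r_t^n$. The usual elliptical potential lemma needs these two vectors to agree.

**Shared versus personal statistics.** Reward estimates pool all users, but each Gram matrix belongs to one user. Also, the parameters in (2) do not grow with $N$, so a union bound over users would lose the probability $1-2\vartheta$. CSS analyze one user and sum the resulting bounds. We account for all users explicitly.

### 3.2 Our Approach

**Key idea I: Use the personal average.** Let $m_t^n$ be the number of rounds before $t$ in which user $n$ pulled arm $a_t^n$. If $m_t^n\ge1$, let $\bar r_t^n$ be that user's average reward in those rounds. This vector appears only in the analysis. It is typically close to the vector in the bonus, and every sample in it has already entered $V_{t-1}^n$.

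**Key idea II: Count the failures.** Define
$$f(s)=\sqrt{\log(s/\alpha)/s},$$
which decreases on $[1,\infty)$ because $\alpha<1/e$. Call a pair $(n,t)$ *faulty* if $m_t^n\ge1$ and at least one of the following fails:
$$\|\bar r_t^n-\mu_{a_t^n}\|_\infty\le f(m_t^n),\qquad \|\hat c_t^n-\bar c^n\|_{V_{t-1}^n}\le\beta. \tag{4}$$
A faulty pair costs at most $1$, so it suffices to bound the number of such pairs.

### 3.3 Theoretical Results

The first lemma contains all the probability in the proof.

**Lemma 1.** *With probability greater than $1-2\vartheta$, both of the following hold:*

*(a) $\|\hat r_{i,t}-\mu_i\|_\infty\le f(s_{i,t})$ for all $i$ and $t$;*

*(b) at most $N(1+T/G)$ pairs are faulty.*

The next two lemmas are deterministic. In both, fix $(n,t)$ with $m=m_t^n\ge1$, and write $\bar r=\bar r_t^n$ and $V=V_{t-1}^n$.

**Lemma 2.** $\|\bar r\|_{V^{-1}}\le\sqrt{D/(\omega m)}$.

**Lemma 3.** *If (a) holds and $(n,t)$ is not faulty, then*
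$$\Delta_t^n\le\big(3+6\beta\sqrt{D/\lambda}\big)\sqrt{L/m}+2\beta\|\bar r\|_{V^{-1}}.$$

Together they bound the regret of a pull by a multiple of $1/\sqrt m$. Summing gives the theorem.

**Theorem 1.** *Under Assumptions 1–3 and with the parameters (2), PRUCB-HP satisfies, with probability greater than $1-2\vartheta$,*
$$R(T)\le N\sqrt{KT}\,\Big(8\sqrt L+12\beta\sqrt{DL/\lambda}+5\beta\sqrt{D/\omega}\Big). \tag{5}$$

**Corollary 1 (Theorem 1 of CSS).** *For $\kappa=1$ and every $\lambda>0$, with probability greater than $1-2\vartheta$,*
$$R(T)=O\Big(\frac{DN}{\sqrt\lambda}\sqrt{\omega KT}\,H+N\sqrt{KT\log(T/\vartheta)}\Big).$$
*The implied constant depends only on $\max\{1,\lambda/\omega\}$. In particular, (3) holds, even with its first and last terms deleted.*

Appendix B proves these five statements.

**Remark 1.** The constant in Corollary 1 is absolute when $\lambda\le\omega$. Theorem 1 also permits the smaller radius $\kappa=2R$, for which the leading part of $\beta$ is proportional to $R$.

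For a comparison that is uniform in all parameters, we record a variant of (5). It is not needed for Theorem 1 or Corollary 1, and is proved in Appendix C.

**Proposition 1.** *On the event of Lemma 1,*
$$R(T)\le N\Big(5\beta\sqrt{DT\log G}+12\beta\sqrt{DKTL/\lambda}+8\sqrt{KTL}\Big).$$

**Remark 2.** The explicit per-user inequality of CSS has these three terms, with constants $2/\sqrt{\log(9/8)}$, $8$ and $4$. It sums over only $T-M$ rounds and adds $M$. If $T\ge2M$, then $T-M\ge T/2$. If $T<2M$, then trivially $R(T)\le2MN$. Hence Proposition 1 implies their inequality, summed over users, up to an absolute constant.

## 4 Conclusion

The preference bonus of PRUCB-HP can be controlled one arm at a time, using the rewards that the user has already received from that arm. This reduces the hidden-preference regret theorem to standard confidence bounds and a sum of inverse square roots.

## Appendix A: Related Work

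**Preference-aware MO-MAB.** The model, the algorithm and the bound (3) are due to CSS. Lemma 3 follows their optimism argument and their use of the triangle inequality on the bonus. They center the bonus at the true mean, whereas we center it at the personal average. Cao, Shi, and Shroff (2026) use an index of the same form in a different algorithm, which also receives ranking queries from users.

**Linear bandits with uncertain features.** Lamprier, Gisselbrecht, and Gallinari (2018) estimate arm features from samples. Kirschner and Krause (2019) treat known feature distributions, including the case where the realized feature is revealed after the pull. Their bound combines an elliptical potential term with a deviation term and needs no variance lower bound. Wang et al. (2023) prove a potential lemma for noisy features using matrix concentration, a covariance lower bound and a burn-in term.

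**Origins of the ingredients.** A fixed feature vector played $m$ times is well known to have inverse-Gram norm at most $1/\sqrt m$; see, for example, Wang, Xu, and Wang (2022, Lemma 2). Wu, Yang, and Shen (2020) bound confidence widths through averages of observed features, under a context-diversity assumption. Lemma 2 is an elementary form of these ideas. Our contribution is to show that it resolves the main difficulty in the analysis of PRUCB-HP.

Counting failed confidence bounds in expectation is standard for UCB (Auer, Cesa-Bianchi, and Fischer 2002). The Gaussian integral below is the method of mixtures (de la Peña, Klass, and Lai 2004; Abbasi-Yadkori, Pál, and Szepesvári 2011), applied to the reweighted noise as in CSS.

## Appendix B: Analyses for Section 3

### B.1 Proof of Lemma 1 (Confidence Bounds)

**Step 1 (Reward averages).** Take an i.i.d. reward sequence for each arm. Call $(i,s)$ *inaccurate* if the average of the first $s$ rewards of arm $i$ differs from $\mu_i$ by more than $f(s)$ in some coordinate. By Hoeffding's inequality (Lemma 4), the expected number of inaccurate $(i,s)$ is at most
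$$KD\sum_{s\ge1}2(\alpha/s)^2=\frac{4\vartheta}{D+3}\le\vartheta. \tag{6}$$

Each arm is chosen before its reward is drawn. So the successive rewards of an arm, continued by independent samples after its last pull, are i.i.d. This is true both for one user's rewards and for the pooled rewards, ordered by round and then by user.

For the pooled sequences, (6) shows that (a) fails with probability at most $\vartheta$. An unpulled arm satisfies (a) automatically, since $f(1)\ge1$.

For a single user, different rounds have different values of $(a_t^n,m_t^n)$. Applying (6) to each user, the first inequality of (4) therefore fails for at most $N\vartheta$ pairs in expectation.

**Step 2 (Preference estimate).** Fix $n$ and $t\ge2$, drop the index $n$, and write $V=V_{t-1}$. Put
$$x_\ell=\sqrt{w_\ell}\,r_\ell,\qquad \eta_\ell=(c_\ell-\bar c)^\top x_\ell,\qquad S=\sum_{\ell<t}\eta_\ell x_\ell .$$
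Then $V=\lambda I+\sum_{\ell<t}x_\ell x_\ell^\top$ and $\hat c_t-\bar c=V^{-1}(S-\lambda\bar c)$. Since $\|\bar c\|_2\le1$,
$$\|\hat c_t-\bar c\|_V\le\|S\|_{V^{-1}}+\sqrt\lambda .$$

We have $\|x_\ell\|_2^2\le\omega$. So, given the past and $r_\ell$, the noise $\eta_\ell$ is $\sigma$-sub-Gaussian with $\sigma=\kappa\sqrt\omega/2\ge R\sqrt\omega$. Conditioning round by round gives, for every $z\in\mathbb R^D$,
$$\mathbb E\exp\Big(\frac{z^\top S-\frac12z^\top(V-\lambda I)z}{\sigma^2}\Big)\le1 .$$
Average over $z\sim\mathcal N(0,\sigma^2I/\lambda)$ and complete the square:
$$\mathbb E\Big[\det(V/\lambda)^{-1/2}\exp\big(\|S\|_{V^{-1}}^2/(2\sigma^2)\big)\Big]\le1 .$$
Since $V/\lambda\preceq GI$, Markov's inequality yields
$$\mathbb P\big(\|S\|_{V^{-1}}^2>\kappa^2\omega D\Lambda\big)\le G^{D/2}e^{-2D\Lambda}=\alpha^{2D}G^{-3D/2}<\vartheta/G .$$
Thus the second inequality of (4) fails at $(n,t)$ with probability less than $\vartheta/G$.

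**Step 3 (Counting).** The expected number of faulty pairs is less than $\vartheta N(1+T/G)$. By Markov's inequality, (b) fails with probability less than $\vartheta$. Together with Step 1, this proves the lemma. ∎

### B.2 Proof of Lemma 2 (Norm of the Personal Average)

Let $J$ be the set of $m$ rounds averaged in $\bar r$. Every nonzero reward has weight at least $\omega/D$. By Cauchy–Schwarz, for every $z$,
$$z^\top Vz\ \ge\ \frac\omega D\sum_{\ell\in J}(z^\top r_\ell^n)^2\ \ge\ \frac{\omega m}{D}(z^\top\bar r)^2 .$$
Taking $z=V^{-1}\bar r$ gives $\|\bar r\|_{V^{-1}}^2\ge\frac{\omega m}{D}\|\bar r\|_{V^{-1}}^4$, which is the claim. ∎

### B.3 Proof of Lemma 3 (Regret of One Pull)

Drop the indices $n$ and $t$. Write $a$ for the chosen arm and $*$ for the optimal arm, and put $\varepsilon=\sqrt{L/m}\ge f(m)$. By (4) and Cauchy–Schwarz,
$$|(\hat c-\bar c)^\top x|\le\beta\|x\|_{V^{-1}}\quad\text{for all }x. \tag{7}$$

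**Step 1 (The optimal arm).** If $s_*\le t$, then $f(s_*)\le\rho_*$. Otherwise $s_*>m$, so $f(s_*)\le f(m)\le\varepsilon$. In both cases (a) gives $\mu_*\le u_*+\varepsilon\mathbf 1$ coordinatewise. Using $\bar c\ge0$, $\|\bar c\|_1\le1$, (7) and $\hat c^\top\mathbf 1\le\|\hat c\|_1$, we get
$$\bar c^\top\mu_*-\varepsilon\le\bar c^\top u_*\le\hat c^\top u_*+\beta\|u_*\|_{V^{-1}}\le U_*\le U_a. \tag{8}$$

**Step 2 (The chosen arm).** The estimate $\hat c$ may have negative entries, so put $v=\hat r_a+\rho_a\operatorname{sign}(\hat c)$. By (1) and (7),
$$U_a=\hat c^\top v+\beta\|u_a\|_{V^{-1}}\le\bar c^\top v+\beta\|v\|_{V^{-1}}+\beta\|u_a\|_{V^{-1}}. \tag{9}$$

Since $s_a\ge m$, each of $\rho_a$, $\|\hat r_a-\mu_a\|_\infty$ and $\|\bar r-\mu_a\|_\infty$ is at most $\varepsilon$. In the sup norm, $v$ and $u_a$ are therefore within $2\varepsilon$ of $\mu_a$ and within $3\varepsilon$ of $\bar r$. Also, $V\succeq\lambda I$ gives $\|x\|_{V^{-1}}\le\sqrt{D/\lambda}\,\|x\|_\infty$. So (9) implies
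$$U_a\le\bar c^\top\mu_a+2\varepsilon+2\beta\Big(\|\bar r\|_{V^{-1}}+3\varepsilon\sqrt{D/\lambda}\Big).$$
Combining this with (8) proves the lemma. ∎

### B.4 Proof of Theorem 1 (Summing over Pulls)

Work on the event of Lemma 1, and split the pairs $(n,t)$ into three groups.

**First pulls.** Each user has at most $\min\{K,T\}\le\sqrt{KT}$ rounds with $m_t^n=0$. These cost at most $N\sqrt{KT}$ in total.

**Faulty pairs.** We have $T/G\le T/\sqrt G\le\sqrt{\lambda T/\omega}\le\beta\sqrt{T/\omega}$. So faulty pairs cost at most $N(1+\beta\sqrt{T/\omega})$.

**All other pairs.** By Lemmas 2 and 3, each costs at most $C/\sqrt{m_t^n}$, where
$$C=3\sqrt L+6\beta\sqrt{DL/\lambda}+2\beta\sqrt{D/\omega}.$$
If a user pulls arm $i$ a total of $T_i$ times, that user's cost from this group is at most
$$\sum_{i=1}^K\sum_{m=1}^{T_i}\frac C{\sqrt m}\le2C\sum_{i=1}^K\sqrt{T_i}\le2C\sqrt{KT}.$$

Adding the three groups and using $L\ge1$ gives (5). ∎

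### B.5 Proof of Corollary 1 (Substituting the Parameters)

Put $q=\max\{1,\lambda/\omega\}$, and note that $H\ge\log2$. If $T\le KD$, then
$$R(T)\le NT\le N\sqrt{KDT}\le\sqrt q\,ND\sqrt{\omega KT/\lambda},$$
which suffices.

Otherwise $\alpha^{-2}\le4T^2/\vartheta\le(T/\vartheta)^4$, so $L\le3\log(T/\vartheta)$. This handles the first term of (5). Since $T\le qG$, both $L$ and $\Lambda$ are at most $3(H+\log q)$. Finally, $1/\omega\le q/\lambda$ and $\beta\le2\sqrt{q\omega D\Lambda}$. Hence
$$12\beta\sqrt{DL/\lambda}+5\beta\sqrt{D/\omega}\le17\beta\sqrt{qDL/\lambda}\le102\,qD\sqrt{\omega/\lambda}\,(H+\log q),$$
which handles the other two terms. ∎

## Appendix C: Proof of Proposition 1

We change two estimates in B.4. Fix a user, drop the index $n$, and put $y_\ell=\|r_\ell\|_{V_\ell^{-1}}$. Nonzero rewards have weight at least $1$, so the rank-one determinant formula gives
$$y_\ell^2\le w_\ell y_\ell^2=1-\frac{\det V_{\ell-1}}{\det V_\ell}\le\log\frac{\det V_\ell}{\det V_{\ell-1}}.$$
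Summing gives the usual potential estimate $\sum_\ell y_\ell^2\le D\log G$.

For $\ell<t$ we have $V_{t-1}\succeq V_\ell$. By the triangle inequality, $\|\bar r_t\|_{V_{t-1}^{-1}}$ is therefore at most the average of $y_\ell$ over the user's earlier pulls of $a_t$. Apply Hardy's inequality (Lemma 5) to each arm, and then Cauchy–Schwarz:
$$\sum_{t:\,m_t\ge1}\|\bar r_t\|_{V_{t-1}^{-1}}\le\Big(4T\sum_\ell y_\ell^2\Big)^{1/2}\le2\sqrt{DT\log G}.$$
So the last term of Lemma 3 contributes at most $4\beta\sqrt{DT\log G}$ per user.

For the faulty pairs, $\log G\ge1-1/G=\omega T/(\lambda G)$ gives
$$T/G\le\sqrt{\lambda T\log G}\le\beta\sqrt{DT\log G}.$$
The remaining contributions are bounded as in B.4. ∎

## Appendix D: Supplemental Lemmas

**Lemma 4 (Hoeffding 1963).** *A random variable in $[0,1]$ is $\frac12$-sub-Gaussian about its mean $\mu$. If $\bar X_s$ is the average of $s$ independent copies, then $\mathbb P(|\bar X_s-\mu|>x)\le2e^{-2sx^2}$ for all $x>0$.*

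**Lemma 5 (Hardy, Littlewood, and Pólya 1952, Theorem 326; used only in Appendix C).** *For nonnegative numbers $y_1,\dots,y_k$,*
$$\sum_{m=1}^k\Big(\frac{y_1+\dots+y_m}{m}\Big)^2\le4\sum_{m=1}^ky_m^2 .$$
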